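\documentclass[smallextended]{svjour3}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mE}{\mathcal E}
\newcommand{\mH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{ADMM with a small penalty finds global minimizers of low-rank factorizations under strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global optimality of ADMM with a small penalty}
\institute{}
\maketitle

\begin{abstract}
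We study the alternating direction method of multipliers (ADMM) for factorizations of convex matrix problems, written with a \emph{quadratic coupling constraint}. The class contains semidefinite programs and logistic matrix factorization. Suppose that the convex problem has a strictly complementary solution and admits a positive definite dual slack, and that the width of the factorization is at least the rank of that solution. We prove that if the penalty parameter is \emph{below} an explicit threshold, then from any starting point every limit point of ADMM is a global minimizer. The primal subproblems are solved only to second-order stationarity, and the factorized problem may have spurious local minimizers. The threshold is sharp over the class, and we bound it from below for randomly perturbed costs. A single-loop version, with one occasionally perturbed gradient step per iteration, has complexity polynomial in bounds on the data and the solution, the inverse penalty and the inverse accuracy. For logistic matrix factorization, under-relaxing the multiplier update removes the need for strict complementarity, and the convergence is linear.
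\end{abstract}

\section{Introduction}

This paper is about the following problem with a quadratic coupling constraint
\begin{equation}\label{main}
\begin{split}
\minimize_{X\in\R^{n\times r},\,y\in\mY}&\quad \Theta(X,y):=\ip{C}{XX^\top}+G(y)\\
\mbox{subject to}&\quad h(X)-y=0,\qquad h(X):=\mA(XX^\top),
\end{split}
\end{equation}
where $1\le r\le n$, $C$ belongs to the space $\Sy^n$ of symmetric matrices, $\mA:\Sy^n\to\R^q$ is a nonzero linear mapping, $G:\R^q\to\R$ is convex and $L_G$-smooth, and $\mY\subseteq\R^q$ is closed and convex. Problem \eqref{main} is the Burer--Monteiro factorization \cite{BM} of width $r$ of the convex problem
\begin{equation}\label{cvx}
\minimize_{P\succeq0,\ \mA P\in\mY}\quad \ip{C}{P}+G(\mA P).
\end{equation}
We call $(P^*,\omega^*)$ a \emph{KKT pair} if $P^*\succeq0$, $y^*:=\mA P^*\in\mY$ and
\[
\omega^*-\nabla G(y^*)\in N_{\mY}(y^*),\qquad S^*:=C+\mA^\top\omega^*\succeq0,\qquad \ip{S^*}{P^*}=0 .
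\]
Then $P^*$ solves \eqref{cvx}. We denote the optimal value by $\Theta^*$ and put $r^*=\rank P^*$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $\bar S:=C+\mA^\top\bar\omega\succ0$ for some $\bar\omega\in\R^q$.
\item[(ii)] There is a KKT pair with $\dim\ker S^*\le r$.
\end{itemize}
\end{assumption}
The range of $P^*$ lies in $\ker S^*$, so (ii) implies $r\ge r^*$. Under \emph{strict complementarity}, that is $\dim\ker S^*=r^*$, it says exactly that $r\ge r^*$. Here are the main examples.
\begin{itemize}
\item If $G=0$ and $\mY=\{b\}$, then \eqref{cvx} is a semidefinite program (SDP). Part (i) is strict dual feasibility, and strict complementarity is generic \cite{AHO}.
\item If $X$ consists of $U$ stacked on $V$, $C=\frac\lambda2I$ with $\lambda>0$, and $h(X)$ is a linear function of $UV^\top$, then \eqref{main} is a matrix sensing or completion problem with Frobenius regularization. Part (i) holds with $\bar\omega=0$.
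\item Taking $h(X)=UV^\top$ and a logistic loss $G$ in the previous example gives logistic matrix factorization, in the split form used by Hien and Papadimitriou \cite{HP} to test their inertial ADMM.
\end{itemize}

Multiplier methods for nonlinear coupling constraints have been analyzed in \cite{BST,CHT,EN,HP}, among others. These works take the penalty parameter $\beta$ large enough for a modified augmented Lagrangian to decrease, and conclude that the iterates approach a stationary point. They do not say whether this point is a global minimizer, even for logistic matrix factorization.

Let us briefly recall what is known about global optimality. The usual approach is to take $r$ so large that Problem \eqref{main} has no spurious second-order stationary point. For SDPs with smooth constraints and a generic cost, $r(r+1)/2>q$ suffices \cite{BVB}, and a slightly larger width gives smoothed polynomial complexity \cite{CM}. This bound is essentially optimal even when $r^*=1$ \cite{WW}. For a strongly convex loss of the whole matrix with condition number $\kappa$, the width $r>(\kappa-1)^2r^*/4$ suffices \cite{Zhang,OPY}, and in high dimension it is necessary in the worst case \cite[Theorem 1.3]{OPY}. Thus a descent method for the factorized problem can be trapped unless $r$ is far larger than $r^*$.

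In this paper, we show that these lower bounds do not apply to ADMM if $\beta$ is \emph{small}. To see why, minimize $-2x_1x_2$ subject to $x_1^2=x_2^2=1$. The point $(1,-1)$ is a spurious local minimizer, with multiplier $(-1,-1)$. The Hessian of the augmented Lagrangian there has least eigenvalue $4\beta-4$, so for $\beta<1$ the primal update cannot stay at this point. The same happens in general below a threshold $\beta^*$, which equals $1$ in this example, and moreover the iterates can neither cycle nor diverge. Our results are as follows.
\begin{itemize}
\item Under Assumption \ref{ass}, if $\beta<\beta^*$ and each primal update returns any second-order stationary point of its subproblem, then every limit point is a global minimizer. The convergence is linear for unconstrained losses with quadratic growth and for nondegenerate SDPs (Theorem \ref{thm:main}). For SDPs the method is the augmented Lagrangian method of \cite{BM} with a fixed penalty.
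\item No threshold larger than $\beta^*$ is valid for the whole class (Theorem \ref{thm:sharp}).
\item For $\beta\le\beta^*/2$, one occasionally perturbed gradient step per iteration is enough if the other variables move slowly. The complexity is polynomial in bounds on the data and the KKT pair, $1/\beta$ and the inverse accuracy (Theorem \ref{thm:single}).
\item Under a Slater condition, a Gaussian perturbation of $C$ makes $1/\beta^*$ polynomially bounded for all $r\ge r^*$ with high probability (Theorem \ref{thm:smooth}). For the Max-Cut relaxation this gives smoothed polynomial complexity at the rank of the solution (Corollary \ref{cor:maxcut}).
\item For logistic matrix factorization with any data and any $r\ge r^*$, a small penalty and an under-relaxed multiplier give linear convergence to the global minimum, without strict complementarity (Theorem \ref{thm:log}).
\end{itemize}
The theorems concern the two primal updates just described. They do not cover the unperturbed inertial sweep of \cite{HP}.

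The closest work we know is that of Ding, Lu and Yang \cite{DLY}, who solve the factorized augmented Lagrangian subproblems of an SDP globally when the multiplier and the starting point are near a solution. The gap in the spectrum of $S^*$ also appears in the local analysis of gradient methods with truncated projections \cite{Garber}. Global guarantees with low-rank computations are known for other kinds of algorithms. These average rank-$r^*$ spectral steps into an iterate whose rank may grow \cite{AHHL,GLS}, solve the dual problem first and then recover a primal solution \cite{DYCTU}, or adjust the width by convex steps \cite{LLTT}. Here the width is fixed, the starting point is arbitrary, and the subproblems need not be solved globally.

Section \ref{sec:prelim} defines the threshold and collects some facts on the augmented Lagrangian. Section \ref{sec:analysis} describes and analyzes the method. Section \ref{sec:log} treats logistic matrix factorization, and Section \ref{sec:concl} concludes.

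\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The operator norm of $\mA$ is $a$, its adjoint is $\mA^\top$, and $N_{\mY}$ is the normal cone. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. We put $\Delta y^k=y^k-y^{k-1}$, $P^k=X^k(X^k)^\top$ and $h^k=h(X^k)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimality gap and penalty threshold}

Fix a KKT pair and let $D(y)=G(y)-G(y^*)-\ip{\omega^*}{y-y^*}$. This function is nonnegative on $\mY$. Substituting $C=S^*-\mA^\top\omega^*$ gives, for all $X$ and $y$,
\begin{equation}\label{gap}
\Theta(X,y)-\Theta^*=\ip{S^*}{XX^\top}+D(y)-\ip{\omega^*}{h(X)-y}.
\end{equation}

\begin{definition}[Penalty threshold]
We set
\[
\beta^*=\frac1{a^2}\inf\Big\{\frac{\ip{S^*}{\Pi}}{\ip{P^*}{\Pi^\perp}}:\ \Pi\text{ is a projector of rank }r,\ \ip{P^*}{\Pi^\perp}>0\Big\}.
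\]
In particular, $\beta^*=+\infty$ if $r=n$ or $P^*=0$.
\end{definition}

\begin{lemma}\label{lem:threshold}
If $\dim\ker S^*\le r<n$ and $P^*\ne0$, then
$\displaystyle \beta^*\ge\frac{\lambda_{r+1}(S^*)}{a^2\|P^*\|_2}>0$.
\end{lemma}
\begin{proof}
Let $\Pi_1$ project onto the span of eigenvectors for the $r$ smallest eigenvalues of $S^*$. Its range contains $\ker S^*$, so $P^*\preceq\|P^*\|_2\Pi_1$ and $S^*\succeq\lambda_{r+1}(S^*)\Pi_1^\perp$. For any projector $\Pi$ of rank $r$, both $\ip{\Pi_1^\perp}{\Pi}$ and $\ip{\Pi_1}{\Pi^\perp}$ equal $r-\ip{\Pi_1}{\Pi}$. \qed
\end{proof}

\subsection{Augmented Lagrangian and second-order stationary point}

The augmented Lagrangian of Problem \eqref{main} is
\[
\mL_\beta(X,y,\omega)=\Theta(X,y)+\ip{\omega}{h(X)-y}+\frac\beta2\|h(X)-y\|^2 .
\]
With $z=\omega+\beta(h(X)-y)$ and $S=C+\mA^\top z$, we have
\begin{equation}\label{deriv}
\nabla_X\mL_\beta=2SX,\qquad
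\nabla_X^2\mL_\beta[E,E]=2\ip{S}{EE^\top}+\beta\|\mA(XE^\top+EX^\top)\|^2 .
\end{equation}

\begin{definition}
$X$ is an $\varepsilon$-second-order stationary point of $\mL_\beta(\cdot,y,\omega)$ if $\|\nabla_X\mL_\beta\|\le\varepsilon$ and $\nabla_X^2\mL_\beta\succeq-\varepsilon I$ at $(X,y,\omega)$. We omit $\varepsilon$ when it is zero.
\end{definition}

Under Assumption \ref{ass}(i), $\mL_\beta(\cdot,y,\omega)$ is the sum of $\ip{\bar S}{XX^\top}$ and a strongly convex quadratic function of $h(X)$. It is therefore coercive, and second-order stationary points exist. We also have
\begin{equation}\label{coercive}
\begin{split}
\ip{SX}{X}&=\ip{\bar S}{XX^\top}+\ip{\omega-\bar\omega-\beta y}{h(X)}+\beta\|h(X)\|^2\\
&\ge\lambda_1(\bar S)\|X\|^2-\frac1{4\beta}\|\omega-\bar\omega-\beta y\|^2 .
\end{split}
\end{equation}

\section{Algorithm description and convergence analysis}\label{sec:analysis}

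We first explain the proof strategy. For small $\beta$ the augmented Lagrangian need not decrease, so the usual nonconvex argument is not available. We use instead the Lyapunov function of \emph{convex} ADMM, a weighted distance to $(y^*,\omega^*)$; see \cite{Boyd}. That argument needs monotonicity only between the current iterate and the fixed KKT pair, a fact also exploited in \cite{BS} under restricted strong convexity. The new step is Proposition \ref{prop:key}. The slack $S$ of a second-order stationary point may be indefinite, but for $\beta<\beta^*$ the resulting loss of monotonicity is at most a fixed fraction of $\ip{S^*}{XX^\top}$, a term that enters with the favorable sign.

\subsection{Algorithm description and the basic inequalities}

The method is stated in Algorithm \ref{alg}. The linearized update of $y$ and the relaxed update of $\omega$ are taken from \cite{HP}, with $\tau_1=1$ and $\tau_2=\tau$ in the notation used there.

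\begin{algorithm}[ht!]
\caption{ADMM for solving Problem \eqref{main}}\label{alg}
Choose $\beta>0$, $\tau\in(0,1]$, $L\ge L_G$, $y^0\in\mY$ and $\omega^0\in\R^q$\;
\For{$k=0,1,\ldots$}{
Let $X^{k+1}$ be any second-order stationary point of $\mL_\beta(\cdot,y^k,\omega^k)$\;
$y^{k+1}=\argmin_{y\in\mY}\ \ip{\nabla G(y^k)-\omega^k}{y}+\frac\beta2\|h^{k+1}-y\|^2+\frac L2\|y-y^k\|^2$\;
$\omega^{k+1}=\omega^k+\tau\beta(h^{k+1}-y^{k+1})$\;
}
\end{algorithm}

\paragraph{Update of $X$} The next inequality holds for every $(y,\omega)$, however far from $(y^*,\omega^*)$.

\begin{proposition}[Monotonicity towards the solution]\label{prop:key}
Suppose Assumption \ref{ass}(ii) holds. Let $X$ be an $\varepsilon$-second-order stationary point of $\mL_\beta(\cdot,y,\omega)$, and put $P=XX^\top$, $z=\omega+\beta(h(X)-y)$ and $\varepsilon'=\varepsilon/2+(2\beta a^2\varepsilon^2)^{1/3}$. Then
\[
\ip{z-\omega^*}{h(X)-y^*}\le-\Big(1-\frac{\beta}{\beta^*}\Big)\ip{S^*}{P}+\frac\varepsilon2\|X\|+\varepsilon'\tr P^* .
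\]
\end{proposition}
\begin{proof}
Let $S=C+\mA^\top z$. The left-hand side equals
\[
\ip{S-S^*}{P-P^*}=\ip{SX}{X}-\ip{S}{P^*}-\ip{S^*}{P},
\]
and $\ip{SX}{X}\le\frac\varepsilon2\|X\|$. It remains to bound $-\ip{S}{P^*}$.

Let $\sigma$ be the smallest singular value of $X$, and $w\in\R^r$ a unit vector with $\|Xw\|=\sigma$. Choose a projector $\Pi$ of rank $r$ with $\Pi X=X$, so that $P\succeq\sigma^2\Pi$. As in the landscape analyses \cite{HLB,OPY}, we test the Hessian in the direction $E=vw^\top$ with $\|v\|=1$. Since $\|XE^\top+EX^\top\|^2=2\sigma^2+2\ip{Xw}{v}^2$, formula \eqref{deriv} gives
\[
v^\top Sv\ge-\frac\varepsilon2-\beta a^2\big(\sigma^2+\ip{Xw}{v}^2\big).
\]
Hence
\begin{equation}\label{twobounds}
S\succeq-\Big(\frac\varepsilon2+2\beta a^2\sigma^2\Big)I,\qquad
\Pi^\perp S\Pi^\perp\succeq-\Big(\frac\varepsilon2+\beta a^2\sigma^2\Big)\Pi^\perp .
\end{equation}
We claim that
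\begin{equation}\label{slack}
S\succeq-\beta a^2\sigma^2\Pi^\perp-\varepsilon'I .
\end{equation}
For $\sigma=0$ this follows from the first bound in \eqref{twobounds}. For $\sigma>0$ we have $\|S\Pi\|_2\le\varepsilon/(2\sigma)$, so $S-\Pi^\perp S\Pi^\perp=S\Pi+\Pi S\Pi^\perp$ has spectral norm at most $\varepsilon/\sigma$. The better of the two bounds in \eqref{twobounds} then gives \eqref{slack}, because
$\min\{2\beta a^2\sigma^2,\varepsilon/\sigma\}\le(2\beta a^2\sigma^2)^{1/3}(\varepsilon/\sigma)^{2/3}=\varepsilon'-\varepsilon/2$.

Finally, \eqref{slack}, the definition of $\beta^*$ and $P\succeq\sigma^2\Pi$ yield
\[
-\ip{S}{P^*}-\varepsilon'\tr P^*\le\beta a^2\sigma^2\ip{P^*}{\Pi^\perp}
\le\frac\beta{\beta^*}\sigma^2\ip{S^*}{\Pi}\le\frac\beta{\beta^*}\ip{S^*}{P}.
\]
This proves the inequality. \qed
\end{proof}

\paragraph{Update of $y$ and $\omega$} With $z^{k+1}=\omega^k+\beta(h^{k+1}-y^k)$, the update of $y$ reads
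\begin{equation}\label{yupdate}
y^{k+1}=\proj_{\mY}\Big(y^k+\frac{z^{k+1}-\nabla G(y^k)}{\beta+L}\Big).
\end{equation}
Thus $g^{k+1}:=z^{k+1}-(\beta+L)\Delta y^{k+1}$ belongs to $\nabla G(y^k)+N_{\mY}(y^{k+1})$. Define
\begin{align*}
\mE_k&=\frac1{2\tau\beta}\|\omega^k-\omega^*\|^2+\frac{\beta+L}2\|y^k-y^*\|^2,\\
A_k&=\ip{z^{k+1}-\omega^*}{h^{k+1}-y^*},\\
B_k&=\ip{g^{k+1}-\omega^*}{y^{k+1}-y^*}+\frac L2\|\Delta y^{k+1}\|^2,\\
Q_k&=B_k+\frac\beta2\|h^{k+1}-y^k\|^2+\frac{(1-\tau)\beta}2\|h^{k+1}-y^{k+1}\|^2 .
\end{align*}

\begin{proposition}\label{prop:energy}
For any KKT pair and any choice of $h^{k+1}$, we have
\begin{equation}\label{identity}
\mE_k-\mE_{k+1}=Q_k-A_k,\qquad B_k\ge D(y^{k+1})\ge0 .
\end{equation}
If $\mY=\R^q$ and $L>0$, then also
\begin{equation}\label{smoothcase}
B_k\ge D(y^k),\qquad \|\omega^{k+1}-\omega^*\|^2\le4(\beta+L)Q_k .
\end{equation}
\end{proposition}
\begin{proof}
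Write $\rho=h^{k+1}-y^{k+1}$ and $\Delta=\Delta y^{k+1}$. By the definitions,
\begin{align*}
A_k&=\ip{\omega^k-\omega^*}{\rho}+\beta\ip{\rho+\Delta}{\rho}+\ip{g^{k+1}-\omega^*+(\beta+L)\Delta}{y^{k+1}-y^*},\\
\mE_{k+1}-\mE_k&=\ip{\omega^k-\omega^*}{\rho}+\frac{\tau\beta}2\|\rho\|^2+(\beta+L)\Big(\ip{\Delta}{y^{k+1}-y^*}-\frac12\|\Delta\|^2\Big).
\end{align*}
Subtracting gives the identity. By the normal cone inclusion, the descent lemma and convexity,
\[
\ip{g^{k+1}}{y^{k+1}-y^*}\ge\ip{\nabla G(y^k)}{y^{k+1}-y^*}\ge G(y^{k+1})-G(y^*)-\frac L2\|\Delta\|^2,
\]
which is $B_k\ge D(y^{k+1})$.

If $\mY=\R^q$, then $\gamma:=g^{k+1}-\omega^*=\nabla D(y^k)$, and
\[
B_k=\Big(\ip{\gamma}{y^k-y^*}-\frac{\|\gamma\|^2}{2L}\Big)+\frac{\|\gamma+L\Delta\|^2}{2L}\ge D(y^k)+\frac{\|\gamma+L\Delta\|^2}{2L},
\]
because $D$ is convex and $L$-smooth, with minimum $0$ at $y^*$. Since $\omega^{k+1}-\omega^*=\gamma+L\Delta-(1-\tau)\beta\rho$, we get
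$\|\omega^{k+1}-\omega^*\|^2\le4LB_k+2(1-\tau)^2\beta^2\|\rho\|^2\le4(\beta+L)Q_k$. \qed
\end{proof}

\subsection{Convergence analysis}

When $\mY=\R^q$, we write $\Phi(X)=\Theta(X,h(X))$. A KKT pair of an SDP is called \emph{nondegenerate} if $\omega\mapsto(\mA^\top\omega)P^*$ is injective and $\mA$ is injective on $\{P\in\Sy^n:S^*P=0\}$. These are the primal and dual nondegeneracy conditions of \cite{AHO}, and they hold generically.

\begin{theorem}[Convergence to global minimizers]\label{thm:main}
Suppose Assumption \ref{ass} holds and $0<\beta<\beta^*$, and put $\theta=1-\beta/\beta^*$. Every sequence generated by Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(i)] It is bounded, $h(X^{k+1})-y^k\to0$ and $\Theta(X^{k+1},y^k)\to\Theta^*$. For every limit point $X$ of $\{X^k\}$, the pair $(X,h(X))$ is a global minimizer of Problem \eqref{main} and $XX^\top$ solves \eqref{cvx}.
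\item[(ii)] Let $\mY=\R^q$, $L>0$ and $\Gamma=2(1+L/\beta)\mE_0/\theta$. Then $\sum_{k\ge1}(\Phi(X^k)-\Theta^*)\le\Gamma$. If, for some $\mu>0$, we have $D(y)\ge\frac\mu2\|y-y^*\|^2$ whenever $\frac{\beta+L}2\|y-y^*\|^2\le\mE_0$, then
\[
\Phi(X^{k+1})-\Theta^*\le\Gamma\Big(1+\frac\theta\chi\Big)^{-k},\qquad \chi=(\beta+L)\Big(\frac2{\tau\beta}+\frac1\mu\Big).
\]
\item[(iii)] If $G=0$, $\mY=\{b\}$ and the KKT pair is nondegenerate, then $(P^k,\omega^k)$ converges R-linearly to $(P^*,\omega^*)$.
\end{itemize}
\end{theorem}

We make two comments on the assumptions before giving the proof.
\begin{itemize}
\item In (ii), growth is required of $G$ and not of $G\circ\mA$. A least-squares or logistic loss qualifies for every measurement mapping, with no restricted isometry or incoherence condition.
\item Assumption \ref{ass}(ii) cannot in general be weakened to $r\ge r^*$. With $C=0$, $G=0$ and $r=1$, Problem \eqref{main} includes the NP-hard task of finding a sign vector that solves a consistent homogeneous linear system. Section \ref{sec:log} gives a class for which $r\ge r^*$ is enough.
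\end{itemize}

\begin{proof}
Put $R_k=Q_k+\ip{S^*}{P^{k+1}}\ge0$. Proposition \ref{prop:key} with $\varepsilon=0$ gives $A_k\le-\theta\ip{S^*}{P^{k+1}}$. By \eqref{identity},
\begin{equation}\label{decrease}
\mE_k-\mE_{k+1}\ge\theta R_k\qquad\text{for all }k\ge0 .
\end{equation}
From here on, Assumption \ref{ass}(ii) is used only through \eqref{decrease}.

(i) By \eqref{decrease}, $\{(y^k,\omega^k)\}$ is bounded. The left-hand side of \eqref{coercive} vanishes at $(X^{k+1},y^k,\omega^k)$, so $\{X^k\}$ is bounded too. Since $\sum_kR_k\le\mE_0/\theta$, the quantities $\ip{S^*}{P^k}$, $D(y^k)$ and $h^{k+1}-y^k$ tend to zero, and \eqref{gap} gives $\Theta(X^{k+1},y^k)\to\Theta^*$. Each limit point is thus feasible with value $\Theta^*$, which is a lower bound for Problem \eqref{main}.

(ii) As $D$ is nonnegative and $L$-smooth, we have $\|\nabla D\|^2\le2LD$ and hence $D(h^{k+1})\le2D(y^k)+L\|h^{k+1}-y^k\|^2$. With \eqref{gap} and \eqref{smoothcase}, this gives
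\begin{equation}\label{objgap}
\Phi(X^{k+1})-\Theta^*=\ip{S^*}{P^{k+1}}+D(h^{k+1})\le2(1+L/\beta)R_k .
\end{equation}
Summing proves the first claim. Since $\mE_{k+1}\le\mE_0$, the growth condition gives $\|y^{k+1}-y^*\|^2\le2B_k/\mu$. Together with \eqref{smoothcase}, we obtain
\begin{equation}\label{EQ}
\mE_{k+1}\le\chi Q_k .
\end{equation}
By \eqref{decrease}, $(1+\theta/\chi)\mE_{k+1}\le\mE_k$ and $R_k\le\mE_k/\theta$. The second claim now follows from \eqref{objgap}.

(iii) Here $y^k=b$. Let $c$ denote constants independent of $k$, and let $\Pi_0$ project onto $\ker S^*$. We have $\|\Pi_0^\perp X^{k+1}\|^2\le c\ip{S^*}{P^{k+1}}$. As $\{X^k\}$ is bounded, $\|P^{k+1}-\Pi_0P^{k+1}\Pi_0\|^2\le cR_k$. Also $\|\mA P^{k+1}-b\|^2\le cR_k$. Applying the injectivity of $\mA$ to $\Pi_0P^{k+1}\Pi_0-P^*$ gives $\|P^{k+1}-P^*\|^2\le cR_k$.

The matrices $S^{k+1}=C+\mA^\top z^{k+1}$ are bounded and $S^{k+1}P^{k+1}=0$, so
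\[
\big(\mA^\top(z^{k+1}-\omega^*)\big)P^*=S^{k+1}(P^*-P^{k+1})
\]
implies $\|z^{k+1}-\omega^*\|^2\le cR_k$. Since $\omega^k=z^{k+1}-\beta(h^{k+1}-b)$, we get $\mE_k\le cR_k$. By \eqref{decrease}, $\mE_k$ and $R_k$ decay geometrically. \qed
\end{proof}

The next theorem shows that no larger threshold can be expressed in terms of $P^*$, $S^*$, $r$ and $a$, even if the subproblems are solved globally.

\begin{theorem}[Sharpness of the threshold]\label{thm:sharp}
Let $P^*,S^*\succeq0$ satisfy $S^*P^*=0$ and $\dim\ker S^*\le r$. Let $C=S^*$, let $\mA$ be the identity of $\Sy^n$, let $\mY=\Sy^n$, and suppose $\beta>\beta^*$. There is a strongly convex quadratic $G$ for which $(P^*,0)$ is a KKT pair and the following holds. For all admissible $\tau$ and $L$, Algorithm \ref{alg} with globally solved subproblems has a fixed point at a local, non-global minimizer of $\Phi$. For $\tau=\beta/L$, this fixed point attracts an open set of starting points $(y^0,\omega^0)$.
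\end{theorem}
\begin{proof}
We may assume that $P^*$ and $S^*$ are diagonal. Take $\beta'\in(\beta^*,\beta)$. Some projector $\Pi$ of rank $r$ satisfies $\ip{S^*+\beta'P^*}{\Pi}<\beta'\tr P^*$. The left-hand side is minimized by a diagonal projector, so we take $\Pi$ diagonal. With $S=-\beta'\Pi^\perp$, we have
\[
\ip{S-S^*}{\Pi-P^*}=\beta'\ip{P^*}{\Pi^\perp}-\ip{S^*}{\Pi}>0 .
\]
Hence there is a positive definite operator $\mH$ on the diagonal matrices with $\mH(\Pi-P^*)=S-S^*$, for instance the BFGS update of the identity. Extend $\mH$ as multiplication by $\beta$ on the matrices with zero diagonal, and let $G(y)=\frac12\ip{y-P^*}{\mH(y-P^*)}$. Then $P^*$ is the unique solution of \eqref{cvx}. It has rank at most $r$ and differs from $\Pi$.

At $y=\Pi$ and $\omega=\nabla G(\Pi)=S-S^*$, the subproblem asks for a positive semidefinite matrix of rank at most $r$ nearest to $y-(C+\omega)/\beta=\Pi+(\beta'/\beta)\Pi^\perp$. The unique answer is $\Pi$, so we have a fixed point. Next, let $P\succeq0$ have rank $r$ and be close to $\Pi$, and put $F=\Pi P\Pi^\perp$. Its Schur complement vanishes, so $\ip{\Pi^\perp}{P}=(1+o(1))\|F\|^2$. The objective at $P$ therefore exceeds that at $\Pi$ by
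\[
\ip{S}{P-\Pi}+\tfrac12\ip{P-\Pi}{\mH(P-\Pi)}\ge(\beta-\beta'-o(1))\|F\|^2\ge0 .
\]
So the factors of $\Pi$ are local, non-global minimizers.

Now let $\tau=\beta/L$, which is at most $1$ because $L\ge L_G\ge\beta$. Near the fixed point, $h^{k+1}$ is the truncation of $y^k-(C+\omega^k)/\beta$ to its $r$ largest eigenvalues, which is a smooth mapping. Its derivative $\mathcal J$ at the fixed point acts entrywise, and on the diagonal it is the coordinate projection given by $\Pi$. Denote deviations from the fixed point by tildes, and put $\zeta=\tilde y-\tilde\omega/\beta$. The linearized iteration is
\[
\tilde y^+=\tilde y+\frac{\beta(\mathcal J\zeta-\zeta)-\mH\tilde y}{\beta+L},\qquad
\zeta^+=(1-\tau)\zeta+\frac{\beta\tilde y-\mH\tilde y}{L}.
\]
On each off-diagonal entry it is triangular, with eigenvalues $L/(\beta+L)$ and $1-\tau$. On the diagonal it is the update of $(y,\omega)$ for the loss $\frac12\ip{\tilde y}{\mH\tilde y}$, with reference point $(0,0)$ and $A_k=\beta\ip{\mathcal J\zeta-\zeta}{\mathcal J\zeta}=0$. It contracts by \eqref{identity} and \eqref{EQ}. The spectral radius is thus less than one, and the fixed point is attracting. \qed
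\end{proof}

\subsection{A single-loop version}

We now replace the update of $X$ in Algorithm \ref{alg} by one gradient step,
\begin{equation}\label{gradstep}
\bar X^k=X^k+\xi^k,\qquad X^{k+1}=\bar X^k-\eta\nabla_X\mL_\beta(\bar X^k,y^k,\omega^k).
\end{equation}
When $k$ is a multiple of $K$, the perturbation $\xi^k$ is drawn independently and uniformly from the ball of radius $\varrho$ about the origin. Otherwise $\xi^k=0$. The iterates consist of $O(nr+q)$ numbers, and no eigenvector is computed. We have not tried to optimize the exponents below, which are far too large for practical use.

\begin{theorem}[Polynomial complexity]\label{thm:single}
Suppose Assumption \ref{ass} holds and $0<\beta\le\beta^*/2$. Let $M\ge2$ be an upper bound for
\begin{gather*}
n,\ \|C\|,\ a,\ L_G,\ \beta,\ 1/\beta,\ \|\bar\omega\|,\ 1/\lambda_1(\bar S),\\
\tr P^*,\ \|\omega^*\|,\ \|\nabla G(y^*)\|,\ \|X^0\|,\ \|y^0\|,\ \|\omega^0\| .
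\end{gather*}
There is an absolute constant $c_0$ with the following property. Let $\epsilon\in(0,1)$, let $T\ge M^{c_0}\epsilon^{-2}$ be an integer, and run Algorithm \ref{alg} with the update \eqref{gradstep} and
\[
\eta=T^{-1},\qquad K=T^4,\qquad\varrho=T^{-14},\qquad\tau=1/L=T^{-17}.
\]
With probability at least $1-2^{-T/2}$, at least half of the indices $1\le k\le T^{18}$ satisfy
\[
\|h(X^k)-y^k\|\le\epsilon,\qquad|\Theta(X^k,y^k)-\Theta^*|\le\epsilon .
\]
\end{theorem}
\begin{proof}
The letter $c$ denotes quantities bounded by fixed powers of $M$, independently of $T$. We take $c_0$ so large that these are small compared with the positive powers of $T$ that occur. Write $u=(y,\omega)$, and note that
\[
\tau\mE_k=\frac1{2\beta}\|\omega^k-\omega^*\|^2+\frac{1+\tau\beta}2\|y^k-y^*\|^2,\qquad \tau\mE_0\le c .
\]
Split the iterations $0\le k<T^{18}$ into $T^{14}$ windows $k_0\le k<k_0+K$. A window is \emph{admissible} if $\tau\mE_{k_0}\le\tau\mE_0+1$ holds for it and for all earlier windows. This is decided before its perturbation is drawn, and it implies $\|u^{k_0}\|\le b_1$ for some $b_1\le c$. A window is \emph{calm} if $\|X^k-X^{k_0}\|\le T^{-4}$ for $k_0<k\le k_0+K$.

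\paragraph{Boundedness} By \eqref{coercive}, there is $b_2$ with $\|X^0\|\le b_2\le c$ such that $\ip{\nabla_X\mL_\beta}{X}\ge1$ whenever $\|X\|\ge b_2$ and $\|u\|\le b_1+1$. On the set
\[
\mathcal K=\{(X,u):\|X\|\le b_2+2,\ \|u\|\le b_1+1\},
\]
the mappings $\mL_\beta-\Theta^*$, $\nabla_X\mL_\beta$ and $\nabla_X^2\mL_\beta$ are bounded by $c$ and $c$-Lipschitz. A gradient step from $\mathcal K$ has length at most $c\eta\le1$, and it does not increase the norm if $\|\bar X^k\|\ge b_2$. Thus $\|X^{k+1}\|\le\max\{\|\bar X^k\|,b_2+1\}$. The norms of all perturbations add up to at most $1$. By \eqref{yupdate} and $y^k\in\mY$, one iteration moves $u$ by at most $c\tau$. By induction, the iterates stay in $\mathcal K$ throughout an admissible window, whatever its perturbation, and $\|u^k-u^{k_0}\|\le c\tau K=cT^{-13}$.

\paragraph{Calm windows} We adapt the coupling argument of \cite{JGNKJ}. Consider an admissible window in which $H=\nabla_X^2\mL_\beta(X^{k_0},u^{k_0})$ has least eigenvalue $-\gamma\le-T^{-2}$, with unit eigenvector $E$. Suppose that the perturbations $\xi$ and $\xi+tE$ both make it calm. Let $d^0=tE$, and for $1\le j\le K$ let $d^j$ be the difference of the two iterates $X^{k_0+j}$.

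The distance $s_j$ between the two values of $u^{k_0+j}$ satisfies $s_0=0$ and $s_{j+1}\le(1+c\tau)s_j+c\tau\|d^{j+1}\|$. Hence $s_j\le cT^{-13}\max_{i\le j}\|d^i\|$, and
\[
d^{j+1}=(I-\eta H)d^j+\eta e^j,\qquad\|e^j\|\le cT^{-4}\max_{i\le j}\|d^i\| .
\]
We have $\|I-\eta H\|_2=1+\eta\gamma$ and $c\eta KT^{-4}=c/T\le1/3$. Unrolling the recursion, we get by induction
\[
\|d^j-(1+\eta\gamma)^jtE\|\le\tfrac12(1+\eta\gamma)^j|t| .
\]
Since $(1+\eta\gamma)^K\ge2^T$ and $\|d^K\|\le2T^{-4}$, it follows that $|t|\le2^{-T}$. So the perturbations that make the window calm meet each line parallel to $E$ in a set of diameter at most $2^{-T}$. By Fubini's theorem their probability is at most $nr\,2^{-T}/\varrho$.

Summing over the windows, we see that outside an event of probability $nrT^{28}2^{-T}\le2^{-T/2}$, every admissible calm window has $H\succeq-T^{-2}I$. We work outside this event. The first step of such a window shows that $\|\nabla_X\mL_\beta(\bar X^{k_0},u^{k_0})\|\le2T^{-3}$. Hence, for every $k$ in the window, $X^{k+1}$ is a $2T^{-2}$-second-order stationary point of $\mL_\beta(\cdot,u^k)$. Proposition \ref{prop:key} gives
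\begin{equation}\label{calm}
A_k\le-\tfrac12\ip{S^*}{P^{k+1}}+cT^{-4/3}.
\end{equation}
In the other admissible windows, \eqref{calm} holds with $c$ in place of $cT^{-4/3}$.

\paragraph{Counting the other windows} In an admissible window, the perturbation raises $\mL_\beta$ by at most $c\varrho$, and each update of $u$ raises it by at most $c\tau$. Each gradient step lowers it by at least $\frac T2\|X^{k+1}-\bar X^k\|^2$. The total increase is at most $cT$, so the sum of $\|X^{k+1}-\bar X^k\|^2$ over all admissible windows is at most $c$. By the Cauchy--Schwarz inequality, a window that is not calm contributes at least $(T^{-4}/2)^2/K=T^{-12}/4$ to this sum. The admissible windows that are not calm therefore contain at most $cT^{16}$ iterations.

\paragraph{Summation} Let $0\le k<N$ be the iterations in admissible windows. By \eqref{identity} and \eqref{calm},
\[
\tau\mE_N+\tau\sum_{k<N}\big(Q_k+\tfrac12\ip{S^*}{P^{k+1}}\big)\le\tau\mE_0+c\tau\big(T^{16}+T^{18-4/3}\big)\le\tau\mE_0+1 .
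\]
If $N<T^{18}$, the next window would also be admissible. Hence $N=T^{18}$ and $\tau N=T$, so at least half of the summands are at most $c/T$. Since $Q_k\ge D(y^{k+1})+\frac\beta4\|h^{k+1}-y^{k+1}\|^2$, identity \eqref{gap} bounds both quantities in the theorem by $cT^{-1/2}\le\epsilon$ for these indices. \qed
\end{proof}

\subsection{The threshold for a randomly perturbed cost}

The bound in Theorem \ref{thm:single} is useful only if $\beta^*$ is not too small. We now prove a quantitative form of generic strict complementarity. It is a matrix analogue of the isolation lemmas used in discrete optimization \cite{BV}. Fix $\mA$, $G$ and $\mY$, and let $\Omega$ be the set of costs $C$ for which the solution set of \eqref{cvx} is nonempty and bounded.

\begin{theorem}\label{thm:smooth}
Suppose that $\mA P$ lies in the relative interior of $\mY$ for some $P\succ0$. Let $C=C_0+\nu N$, where $\nu>0$ and $N$ is a standard Gaussian vector of $\Sy^n$, and let $p\in(0,1)$. Outside an event of probability at most $p$, the following holds if $C\in\Omega$. Problem \eqref{cvx} has a unique solution $P^*$, it belongs to a strictly complementary KKT pair, and for this pair
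\[
\frac1{\beta^*}\le\frac{2n^{3/2}a^2\|P^*\|_2}{p\,\nu}\qquad\text{for every }r\ge\rank P^* .
\]
\end{theorem}
\begin{proof}
The optimal value $v(C)$ of \eqref{cvx} is concave. The set $\Omega$ is the interior of its domain, and on $\Omega$ the solution set is the superdifferential of $v$. By Alexandrov's theorem \cite[Theorem 13.51]{RW}, there is a Borel set $\Omega'$ of full measure in $\Omega$ on which the solution $P(C)=\nabla v(C)$ is unique and is differentiable relative to $\Omega'$, with symmetric derivative $\nabla^2v(C)\preceq0$.

Let $\Pi(C)$ project onto $\ker P(C)$, put $\delta=p\nu/(2n^{3/2})$, and define
\[
\mathcal T(C)=C+\delta\,\Pi(C),\qquad C\in\Omega' .
\]
The added cost $\delta\ip{\Pi(C)}{P}$ is nonnegative for $P\succeq0$ and vanishes at $P(C)$. So $P(C)$ is also the unique solution for $\mathcal T(C)$. It follows that $\mathcal T$ is injective and $\mathcal T(\Omega')\subseteq\Omega$. By the Slater condition, $P(C)$ has a multiplier for $C$. This is also a multiplier for $\mathcal T(C)$, with slack $S^*\succeq\delta\,\Pi(C)$. By Lemma \ref{lem:threshold}, every cost in $\mathcal T(\Omega')$ has the asserted properties. It remains to show that $\Omega\setminus\mathcal T(\Omega')$ has probability at most $p$.

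The function $\phi_j=\lambda_1+\dots+\lambda_j$ is concave. It is smooth near each $P\succeq0$ with $\dim\ker P=j$, and its gradient at $P$ is the projector onto $\ker P$. Relative to the part of $\Omega'$ where $\dim\ker P(C)=j$, the mapping $\mathcal T$ is therefore differentiable, with derivative
\[
I+\delta\,\nabla^2\phi_j(P(C))\,\nabla^2v(C).
\]
A product of two negative semidefinite operators has nonnegative eigenvalues, so the determinant is at least $1$. A mapping that is differentiable relative to a Borel set is Lipschitz on each piece of a countable partition of that set, so the area formula applies \cite[3.1.8 and 3.2.5]{Federer}. With $\varphi$ the density of $C$, we obtain
\[
\int_{\mathcal T(\Omega')}\varphi\ \ge\int_{\Omega'}\varphi(\mathcal T(C))\,dC
\ \ge\int_{\Omega'}\varphi(C)\Big(1-\frac{\delta\sqrt n\,\|C-C_0\|}{\nu^2}-\frac{n\delta^2}{2\nu^2}\Big)dC,
\]
where we used $e^{-t}\ge1-t$ and $\|\Pi(C)\|\le\sqrt n$. Since $\mathbb E\|C-C_0\|\le n\nu$, the set $\Omega\setminus\mathcal T(\Omega')$ has probability at most $n^{3/2}\delta/\nu+n\delta^2/(2\nu^2)\le p$. \qed
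\end{proof}

\begin{corollary}\label{cor:maxcut}
Consider the SDP $\min\{\ip{C}{P}:P\succeq0,\ \diag P=\mathbf 1\}$ with $C=C_0+\nu N$ and $0<\nu\le1$, and let $\beta=p\nu/(4n^{5/2})$. With probability at least $1-p$ over $C$, the solution $P^*$ is unique, and Theorems \ref{thm:main}(i) and \ref{thm:single} apply for every $r\ge\rank P^*$. For $X^0=0$ and $\omega^0=0$, the number of iterations in Theorem \ref{thm:single} is polynomial in $n$, $\|C\|$, $1/\nu$, $1/p$ and $1/\epsilon$.
\end{corollary}
\begin{proof}
The feasible set is compact and contains $I$, so $\Omega=\Sy^n$ and the Slater condition holds. We have $a=1$ and $\|P^*\|_2\le\tr P^*=n$, so Theorem \ref{thm:smooth} gives $\beta\le\beta^*/2$. Take $\bar\omega=(1+\|C\|)\mathbf 1$, and note that $S^*P^*=0$ gives $\omega^*=-\diag(CP^*)$. Hence $M$ is polynomially bounded. \qed
\end{proof}

A unique solution of this SDP satisfies $r^*(r^*+1)/2\le n$ \cite{Pataki}. The width required by Corollary \ref{cor:maxcut} is therefore at most the width of order $\sqrt{2n}$ required in \cite{BVB,CM}. It equals one when the perturbed relaxation has a rank-one solution.

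\section{Logistic matrix factorization}\label{sec:log}

In this section, we take $X$ to be $U$ stacked on $V$, $C=\frac\lambda2I$ with $\lambda>0$, $h(X)=UV^\top$, and $\mY$ the whole space. Problem \eqref{main} becomes
\begin{equation}\label{mf}
\minimize_{U,V,y}\ \frac\lambda2\big(\|U\|^2+\|V\|^2\big)+G(y)\quad\text{subject to}\quad UV^\top-y=0 .
\end{equation}
The test problem of \cite{HP} has $G(W)=\sum_{i,j}c_{ij}\log(1+e^{-s_{ij}W_{ij}})$, with weights $c_{ij}>0$ and signs $s_{ij}$. Its two regularization parameters can be made equal by rescaling $U$ and $V$, which does not affect Algorithm \ref{alg}.

Let $W^*$ minimize $G+\lambda\|\cdot\|_*$, and put $y^*=W^*$ and $\omega^*=\nabla G(W^*)$. Then $\|\omega^*\|_2\le\lambda$ and $\ip{\omega^*}{W^*}=-\lambda\|W^*\|_*$, so a balanced factorization of $W^*$ gives a KKT pair. We do not assume that it satisfies Assumption \ref{ass}(ii). The relaxation parameter $\tau$ takes the place of the spectral gap.

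\begin{theorem}\label{thm:log}
Suppose $\rank W^*\le r$. Let $\mu,R>0$ be such that $R\ge4\|W^*\|_*$ and $D(W)\ge\frac\mu2\|W-W^*\|^2$ whenever $\|W-W^*\|\le R$. If $\tau\le1/2$ and $\beta\le\mu/200$, then for every sequence generated by Algorithm \ref{alg} on Problem \eqref{mf}, we have $\Phi(X^k)\to\Theta^*$ and $U^k(V^k)^\top\to W^*$, both R-linearly.
\end{theorem}

The logistic loss is nonnegative and has a positive definite Hessian. Hence $W^*$, $R$ and $\mu$ exist for every data set, and the only condition on the instance is $r\ge\rank W^*$.

\begin{proof}
Write $U$, $V$, $W$, $Z$ for $U^{k+1}$, $V^{k+1}$, $h^{k+1}$, $z^{k+1}$. Stationarity means $ZV=-\lambda U$ and $Z^\top U=-\lambda V$, which implies $U^\top U=V^\top V$. If $W=F_1\Sigma F_2^\top$ is a compact singular value decomposition, it follows that
\[
Z=-\lambda F_1F_2^\top+Z_\perp,\qquad F_1^\top Z_\perp=0,\qquad Z_\perp F_2=0 .
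\]
In particular, $\ip{Z}{W}=-\lambda\|W\|_*$ and $\ip{S^*}{P^{k+1}}=\lambda\|W\|_*+\ip{\omega^*}{W}$.

Let $\sigma=\lambda_1(U^\top U)$, with unit eigenvector $w$. This is the $r$-th singular value of $W$, or zero if $\rank W<r$. If $Z_\perp\ne0$, let $(e,f)$ be a top singular pair of $Z_\perp$. The Hessian of the subproblem in the direction $(ew^\top,-fw^\top)$ equals $2\lambda-2\|Z_\perp\|_2+2\beta\sigma$. Thus in all cases $\|Z_\perp\|_2\le\lambda+\beta\sigma$. Put $Z_0=\frac{\beta\sigma}{\lambda+\beta\sigma}Z_\perp$. Then $\|Z-Z_0\|_2\le\lambda$ and $\|Z_0\|_2\le\beta\sigma$, so
\begin{equation}\label{Amf}
A_k=-\ip{S^*}{P^{k+1}}-\ip{Z}{W^*}-\lambda\|W^*\|_*\le-\ip{S^*}{P^{k+1}}-\ip{Z_0}{W^*}.
\end{equation}

Let $t=\|W-W^*\|$ and $\psi(t)=t\min\{t,R\}$. We claim that
\begin{equation}\label{concavity}
-\ip{Z_0}{W^*}\le\frac\beta2\psi(t).
\end{equation}
By the Eckart--Young theorem, $W$ is a best approximation of rank at most $r$ to $W-Z_0/\beta$. Hence $\|W-Z_0/\beta-W^*\|\ge\|Z_0/\beta\|$. As $\ip{Z_0}{W}=0$, this gives $-\ip{Z_0}{W^*}\le\beta t^2/2$, a relative concavity bound in the sense of \cite{LB}. If $t\ge R$, then $\sigma\le t+R/4\le2t$, and $-\ip{Z_0}{W^*}\le\beta\sigma\|W^*\|_*\le\beta tR/2$. This proves \eqref{concavity}.

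By convexity, $D(y)\ge\frac\mu2\psi(\|y-W^*\|)$ for all $y$. Let $s$ be the larger of $\|y^k-W^*\|$ and $\|y^{k+1}-W^*\|$. Since $L\ge\mu>0$, Proposition \ref{prop:energy} gives $Q_k\ge B_k\ge\frac\mu2\psi(s)$. We distinguish two cases.
\begin{itemize}
\item If $t\le10s$, then $\frac\beta2\psi(t)\le50\beta\psi(s)\le\frac12Q_k$.
\item If $t>10s$, then $\|W-y^k\|$ and $\|W-y^{k+1}\|$ are both at least $0.9t$. As $\tau\le1/2$, we get $Q_k\ge\frac34\beta(0.9t)^2\ge\frac65\cdot\frac\beta2\psi(t)$.
\end{itemize}
In both cases, \eqref{Amf} and \eqref{concavity} give $A_k\le-\ip{S^*}{P^{k+1}}+\frac56Q_k$. Thus \eqref{decrease} holds with $\theta=1/6$.

The bound $D(y)\ge\frac\mu2\psi(\|y-W^*\|)$ gives quadratic growth on every ball. So the proof of Theorem \ref{thm:main}(ii) applies, and $\Phi(X^k)-\Theta^*$ decays geometrically. Since $\Phi(X^k)-\Theta^*\ge D(h^k)$, so does $\|h^k-W^*\|$. \qed
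\end{proof}

Theorem \ref{thm:log} covers every smooth strongly convex loss at width $r=r^*$, whatever its condition number. This includes the quadratic losses of \cite[Theorem 1.3]{OPY} for which $r\ge r^*$ and the factorized problem has spurious second-order stationary points.

\section{Conclusion}\label{sec:concl}

Existing analyses of ADMM with nonlinear coupling constraints take a large penalty and obtain stationary points. For Problem \eqref{main} under Assumption \ref{ass}, a penalty below $\beta^*$ gives global minimizers, and this threshold is sharp over the class. Under strict complementarity, the width only has to reach the rank of the solution. For logistic matrix factorization, this width suffices on every data set once the multiplier update is under-relaxed and the penalty is small.

Our primal update either finds a second-order stationary point or takes a perturbed gradient step while the other variables move slowly. We do not know whether the single inertial sweep of \cite{HP}, with a small penalty and no perturbation, reaches a global minimizer from almost every starting point. It would also be of interest to reduce the exponents in Theorem \ref{thm:single} and to find a practical rule for decreasing $\beta$.

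\end{document}
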